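# Local exact controllability to a uniform flow of the compressible Navier–Stokes system in a periodic channel using only outflow controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonlinear compressible Navier–Stokes equations, for barotropic fluids and for heat-conducting ideal gases, in the channel $(0,L)\times\mathbb T^{d-1}$. The fluid enters in a fixed uniform state with speed $\bar u>0$. The only controls are the velocity, and the temperature if there is one, at the outlet. We prove that small, sufficiently regular perturbations compatible with the inflow data can be driven exactly to the uniform flow, in any time $T>L/\bar u$ if $d=1$ and in any time $T>2L/\bar u$ if $d\ge2$. The one-dimensional threshold is sharp. For one-dimensional barotropic fluids the control is a single scalar function. In that case we also steer large compatible $H^1$ states without vacuum, in large time, and we prove null controllability of the linearized system in $L^2\times L^2$ for $T>L/\bar u$, which answers a question of Kumbhakar. For $d\geq2$ the transport time is not enough: for barotropic fluids, local controllability with a linear bound on the trajectory fails in every Sobolev space when $T<5L/(3\bar u)$.

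## 1. Introduction and main results

### 1.1. Compressible Navier–Stokes system in a channel

Let $d\ge1$, $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\Omega=(0,L)\times\mathbb T^{d-1}$. The density $\rho$ and the velocity $u$ of a viscous gas obey
$$\rho_t+\operatorname{div}(\rho u)=0,\qquad \rho(u_t+u\cdot\nabla u)+\nabla p=\mu\Delta u+(\lambda+\mu)\nabla\operatorname{div}u,\tag{1.1}$$
where $\mu>0$ and $\lambda+\mu\ge0$. We put $\nu=\lambda+2\mu$. In the *barotropic* case $p=a\rho^\gamma$, with $a>0$ and $\gamma\ge1$. In the *non-barotropic* case $p=R\rho\theta$, and the temperature $\theta$ solves
$$c_v\rho(\theta_t+u\cdot\nabla\theta)+p\operatorname{div}u=\kappa\Delta\theta+\tfrac\mu2|\nabla u+\nabla u^\dagger|^2+\lambda(\operatorname{div}u)^2,\tag{1.2}$$
with $R,c_v,\kappa>0$. We write $U=(\rho,u,\theta)$ and fix a uniform flow $\bar U=(\bar\rho,\bar ue_1,\bar\theta)$ with $\bar\rho,\bar u,\bar\theta>0$. For barotropic fluids the temperature is deleted everywhere. The boundary conditions are as follows.

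- **Inlet (no control):** $U=\bar U$ on $\{x_1=0\}$.
- **Outlet (controls):** $u=q$ and $\theta=q_\theta$ on $\{x_1=L\}$, with $q\cdot e_1>0$.

The fluid leaves through $\{x_1=L\}$, so no density is prescribed there. We measure solutions by
$$\|U-\bar U\|_T=\|U-\bar U\|_{L^\infty(0,T;H^1\cap L^\infty)}+\|U_t\|_{L^2(0,T;L^2)}+\|\nabla(u,\theta)\|_{L^2(0,T;H^1\cap L^\infty)}.$$

**Definition 1.1.** A *trajectory* on $[0,T]$ is a solution of the equations and boundary conditions, for some controls, with $\|U-\bar U\|_T<\infty$, $\inf\rho>0$ and $\inf\theta>0$. The system is *locally controllable* at time $T$ in a normed space $H$ if there are $\delta_0,C>0$ such that, whenever $\|U_0-\bar U\|_H\le\delta_0$, some trajectory satisfies
$$U(0)=U_0,\qquad U(T)=\bar U,\qquad \|U-\bar U\|_T\le C\|U_0-\bar U\|_H.\tag{1.3}$$

For $\alpha\ge0$, let $\mathcal H_\alpha$ be the space of functions $f=\sum_{k\in\mathbb Z^{d-1}}f_k(x_1)e^{ik\cdot x'}$ that vanish on $\{x_1=0\}$ and have finite norm
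$$\|f\|_{\mathcal H_\alpha}=\sum_ke^{\alpha|k|}\big(\|f_k'\|_{L^2}+(1+|k|)\|f_k\|_{L^2}\big).$$
If $d=1$, this is $\{f\in H^1(0,L):f(0)=0\}$ for every $\alpha$. By the Cauchy–Schwarz inequality, $\mathcal H_0$ contains every $f\in H^s(\Omega)$, $s>(d+1)/2$, that vanishes at the inlet.

### 1.2. The barotropic case

**Theorem 1.2 (One scalar control).** *Let $d=1$ and let the fluid be barotropic.*

*(i) The system is locally controllable in $\mathcal H_0$ at every time $T>L/\bar u$.*

*(ii) If $T<L/\bar u$, there are states arbitrarily close to $\bar U$ in $\mathcal H_0$ that no trajectory on $[0,T]$, however large, joins to $\bar U$.*

*(iii) Let $\rho_0,u_0\in H^1(0,L)$ satisfy $\min\rho_0>0$, $\rho_0(0)=\bar\rho$ and $u_0(0)=u_0(L)=\bar u$. Then a trajectory joins $U_0$ to $\bar U$, in a time that depends on $U_0$ only through $\|U_0\|_{H^1}$ and $\min\rho_0$.*

The same construction applies to the linearized problem
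$$\begin{cases}\rho_t+\bar u\rho_x+\bar\rho u_x=0,\qquad u_t-\frac{\nu}{\bar\rho}u_{xx}+\bar uu_x+b\rho_x=0,\\ \rho(t,0)=u(t,0)=0,\qquad u(t,L)=q(t),\end{cases}\tag{1.4}$$
where $b=a\gamma\bar\rho^{\gamma-2}$. Its null controllability was left open in [11, Section 4.4], and it fails for $T<L/\bar u$ by [14].

**Theorem 1.3.** *If $T>L/\bar u$, every initial state of (1.4) in $(L^2(0,L))^2$ is driven to zero at time $T$ by some $q\in L^2(0,T)$.*

In higher dimensions the control time changes.

**Theorem 1.4.** *Let $d\ge2$ and let the fluid be barotropic.*

*(i) For $0\le\alpha\le L$, the system is locally controllable in $\mathcal H_\alpha$ at every time $T>(2L-\alpha)/\bar u$. In particular, it is locally controllable in $\mathcal H_0$ for $T>2L/\bar u$.*

*(ii) If $T<5L/(3\bar u)$, it is not locally controllable, in the sense of (1.3), in $H_0^j(\Omega)$ for any $j\in\mathbb N$.*

### 1.3. The non-barotropic case

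**Theorem 1.5.** *For (1.1)–(1.2), with the outlet controls $q$ and $q_\theta$, parts (i) and (ii) of Theorem 1.2 hold if $d=1$, and part (i) of Theorem 1.4 holds if $d\ge2$.*

### 1.4. A sideways Cauchy problem

We first let the fluid evolve freely in a half-space. Just before the time $T-L/\bar u$ we cut off its Cauchy data at the inlet, and we solve the equations sideways, from the inlet to the outlet. All the fluid that enters later is exactly in the state $\bar U$, and at time $T$ it fills the channel.

For heat equations this scheme is due to Littman [13] and Guo and Littman [8]. It was developed as the flatness approach by Martin, Rosier and Rouchon [15] and by Laurent and Rosier [12]. It needs Gevrey regularity in time, which our solutions do not have, because the density is transported without smoothing. We measure regularity along a deformation of space-time that follows the inlet for the newly entered fluid and follows the particles for the old fluid. Analyticity along this deformation comes from the parameter trick of Angenent [1]. For $d\ge2$ we also show that the new fluid is analytic in $x'$, with a radius at the inlet that grows almost like $\bar ut$. Waiting until this radius exceeds $L$ takes the additional time $L/\bar u$.

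Local boundary controllability of the nonlinear system was proved by Ervedoza, Glass, Guerrero and Puel [6] for $d=1$ (see also [7]), by Ervedoza, Glass and Guerrero [5] for $d=2,3$, by Molina [16] for non-barotropic fluids, and recently by Tao [17] for magnetohydrodynamics. These works use Carleman estimates, and all of them control the fluid, including its density, where it enters.

Results with one control concern the one-dimensional linearized system. Chowdhury and Mitra [4] and Kumbhakar [11] control the difference of the values at the two ends. Bhandari, Chowdhury, Dutta and Kumbhakar [3] control the inlet density. They also control the outlet velocity when the density is periodic. The time thresholds in these works, as in the parabolic-transport theory of [2], are transport times. Theorem 1.4(ii) shows that this rule fails for outflow controls when $d\geq2$.

**Notations.** We write $m_-=\max(-m,0)$, and $\dagger$ denotes transposition. The constants $c,C>0$ may change from line to line.

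The remaining sections have the following content.

- Section 2 proves the local positive results and Theorem 1.3.
- Section 3 treats large initial states.
- Section 4 proves the negative results.
- Section 5 contains comments, and Appendix A proves two well-posedness lemmas.

## 2. Local controllability (barotropic and non-barotropic)

Replacing $t$ by $\bar ut$ and $u$ by $u/\bar u$ only changes the physical constants, so we assume $\bar u=1$. Fix $0\le\alpha\le L$ and $T>2L-\alpha$. If $d=1$ we take $\alpha=L$. Extend $U_0-\bar U$ to $x_1>0$ by reflection and cut-off, and let $\delta$ be the $\mathcal H_\alpha$ norm of the extension.

### 2.1. Lagrangian formulation

We label particles by $y=(m,y')\in\mathbb R\times\mathbb T^{d-1}$. If $m\ge0$, then $y$ is the initial position. If $m<0$, the particle enters at time $-m$ through the point $(0,y')$. Thus the inlet is $\{m=-t\}$.

Let $X(t,y)$ be the position of the particle, and let $w=(v,\vartheta)=(u-e_1,\theta-\bar\theta)\circ X$. Then $w=0$ on the inlet, and
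$$X=y+te_1+Jv,\qquad (Jf)(t,y)=\int_{m_-}^tf(t',y)\,dt',\qquad \nabla Jv=J\nabla v.$$
Put $r=\rho_0-\bar\rho$ for $m\ge0$ and $r=0$ for $m<0$. The continuity equation, with its initial and inflow conditions, is solved by
$$\rho\circ X=(\bar\rho+r)/\det(I+J\nabla v).$$
Set $z=z[w]=(J\nabla v,r,w)$. Dividing the other equations by $\rho$ and $c_v\rho$ and applying the chain rule, we obtain
$$\begin{aligned}\mathcal E(w)&:=\partial_tw-Aw-B\nabla z-\mathcal N[w]=0,\\ \mathcal N[w]&=F_1(z)\nabla^2w+F_2(z)\nabla z+F_3(z)(\nabla z,\nabla w).\end{aligned}\tag{2.1}$$
Here $B$ is a constant tensor. The tensors $F_i$ are analytic near $0$, with $F_1(0)=F_2(0)=0$, and
$$Aw=\Big(\tfrac{\mu}{\bar\rho}\Delta v+\tfrac{\lambda+\mu}{\bar\rho}\nabla\operatorname{div}v,\ \tfrac{\kappa}{c_v\bar\rho}\Delta\vartheta\Big).$$
On the mode $e^{ik\cdot y'}$, the operator $A$ acts as $A(\partial_m,ik)$. For some constants $c_j>0$,
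$$\det\big(s-A(\zeta,ik)\big)=\prod_j\big(s-c_j(\zeta^2-|k|^2)\big).\tag{2.2}$$
The part of $\mathcal E$ that is linear in $w$ when $r=0$ is denoted by
$$\mathcal Lw=\partial_tw-Aw-B\nabla(J\nabla v,0,w).$$

### 2.2. Functional setting

Consider a region of the $(t,m)$-plane, bounded in $t$, whose time sections are intervals of length bounded below. Let the index $\iota$ range over $\mathbb Z^{d-1}$ or over $\mathbb N_0\times\mathbb Z^{d-1}$. Suppose that weights $E_\iota(m)>0$ and numbers $\Lambda_\iota\ge1$ satisfy
$$E_{\iota+\iota'}\le E_\iota E_{\iota'},\qquad |E_\iota'|\le\Lambda_\iota E_\iota,\qquad \Lambda_{\iota+\iota'}\le\Lambda_\iota+\Lambda_{\iota'}.\tag{2.3}$$
For a family $f=(f_\iota(t,m))$, $p\in\{2,\infty\}$ and $j\in\{0,1,2\}$, put
$$\|f\|_{p,j}=\sum_\iota\sum_{i=0}^j\Lambda_\iota^{j-i}\|E_\iota\partial_m^if_\iota\|_{L^p_tL^2_m}.$$
Families are multiplied by convolution in $\iota$. The one-dimensional Sobolev inequality gives $\|E_\iota f_\iota\|_{L^\infty_m}\le C(\|E_\iota\partial_mf_\iota\|_{L^2_m}+\Lambda_\iota\|E_\iota f_\iota\|_{L^2_m})$. Hence
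$$\|fg\|_{\infty,1}\le C\|f\|_{\infty,1}\|g\|_{\infty,1},\qquad \|fg\|_{2,0}\le C\min\big(\|f\|_{\infty,1}\|g\|_{2,0},\ \|f\|_{\infty,0}\|g\|_{2,1}\big).$$
Expanding the $F_i$ in Taylor series yields the following property.

**(N)** *Measure $z,\nabla z,\nabla w,\nabla^2w$ by $\|\cdot\|_{\infty,1},\|\cdot\|_{\infty,0},\|\cdot\|_{2,1},\|\cdot\|_{2,0}$ respectively. Near the origin, $\mathcal N$ is a power series in these four arguments. It converges in $\|\cdot\|_{2,0}$ and has no terms of degree less than two.*

We also use the usual parabolic trace inequality. If $g$ is defined for $m$ in a fixed half-line and vanishes at the initial time, then, uniformly in $\Lambda\ge1$,
$$\|\partial_mg\|_{L^\infty L^2}+\Lambda\|g\|_{L^\infty L^2}\le C\big(\|\partial_tg\|_{L^2L^2}+\|\partial_m^2g\|_{L^2L^2}+\Lambda^2\|g\|_{L^2L^2}\big).\tag{2.4}$$

### 2.3. Well-posedness and analyticity of the free flow

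Put $t_*=T-L>0$. Since $L<\alpha+t_*$, we can fix $0<\beta<1<\beta'$ and $0<\varepsilon<\frac14\min(t_*,L,1)$ with $\beta'(L+4\varepsilon)\le\alpha+\beta t_*$. Let $\ell=L-t_*+3\varepsilon$. Then
$$\beta'(\ell-m)\le\alpha+\beta m_-\qquad\text{for }m\ge-t_*-\varepsilon.\tag{2.5}$$
Indeed, this holds at the endpoint, and the right side minus the left side increases with $m$.

In this subsection we use the norms of Section 2.2 for the Fourier coefficients in $y'$, with
$$\mathcal Q=\{0<t<T+2,\ m>-t\},\qquad E_k=e^{(\alpha+\beta m_-)|k|},\qquad\Lambda_k=1+|k|.$$
Let $\mathcal X$ be the space of functions on $\mathcal Q$ that vanish on the inlet and have finite norm $\|w\|_{2,2}+\|\partial_tw\|_{2,0}+\|w\|_{\infty,1}$.

**Lemma 2.1.** *For any $\alpha\ge0$ and $0\le\beta<1$, one has $\|Jf\|_{\infty,1}\le C\|f\|_{2,1}$. Moreover, $w\mapsto(\mathcal Lw,w|_{t=0})$ is an isomorphism from $\mathcal X$ onto $\{f:\|f\|_{2,0}<\infty\}\times\mathcal H_\alpha$, where $\mathcal H_\alpha$ is taken on the half-space.*

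The proof is in Appendix A.1.

Fix $h\in C_c^\infty((t_*-4\varepsilon,T+2))$ with $0\le h\le1$ and $h=1$ on $[t_*-3\varepsilon,T+1]$. For small real $\tau$, define
$$f^\tau(t,m,y')=f\big(t+\tau h(t),\ m-\tau h(-m),\ y'\big).$$
This change of variables maps $\mathcal Q$ onto itself, preserves the inlet and fixes the initial section. It sends time sections to time sections and particle paths to particle paths. We have $r^\tau=r$ and
$$(\partial_tf)^\tau=\frac{\partial_tf^\tau}{1+\tau h'(t)},\qquad(\partial_mf)^\tau=\frac{\partial_mf^\tau}{1+\tau h'(-m)},\qquad(Jf)^\tau=J\big((1+\tau h'(t))f^\tau\big).\tag{2.6}$$

**Proposition 2.2.** *There is $\tau_1>0$ such that, for small $\delta$, equation (2.1) has a real solution $w\in\mathcal X$ with the given initial value, and $\tau\mapsto w^\tau$ extends holomorphically to $|\tau|<\tau_1$, with $\|w^\tau\|_{\mathcal X}\le C\delta$.*

*Proof.* Let $\mathcal E_\tau$ be obtained from $\mathcal E$ by replacing $\partial_t,\partial_m,J$ with the operators on the right of (2.6). It makes sense for small complex $\tau$. By (N) and the bound on $J$, it is holomorphic in $(\tau,r,w)$ near the origin, and it vanishes when $r=w=0$. Its derivative in $w$ at the origin is $\mathcal L$.

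Lemma 2.1 and the holomorphic implicit function theorem give a unique small solution $w(\tau)\in\mathcal X$ of $\mathcal E_\tau=0$ with the given initial value. It is holomorphic in $\tau$ and in the data, and it vanishes with the data. So it has norm at most $C\delta$. By uniqueness, $w:=w(0)$ is real.

For real $\tau$, both $w^\tau$ and $w(\tau)$ solve $\mathcal E_\tau=0$ with the same initial value. Both are small in the space $\mathcal X$ built with $\alpha=\beta=0$. Uniqueness in that space gives $w^\tau=w(\tau)$. ∎

We decrease $\tau_1$ so that $\tau_1\|h'\|_\infty\le\frac12$.

### 2.4. The sideways problem

We now work on
$$\mathcal R=\{t_*-2\varepsilon<t<T,\ -t<m<\ell\}.$$
Let $0<\tau_0\le\frac12\min(\varepsilon,\tau_1)$. Since $h(-\ell)=0$, the function $f^\tau$ is defined on $\mathcal R$ for real $|\tau|\le\tau_0$ as soon as $f$ is defined on the same region with its time interval enlarged by $\tau_0$ at both ends. The functions $f$ below are defined on this enlarged region.

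For a family $g(\tau)$ of functions on $\mathcal R$, set $g_{n,k}=\frac1{n!}\partial_\tau^ng_k$. By Leibniz's rule, products correspond to convolutions in $(n,k)$. Given $K,M\ge1$ and an integer $N\ge1$, put
$$\Lambda_{n,k}=\beta'|k|+K(n+N),\qquad E_{n,k}=\frac{N!}{(n+N)!}\,e^{(\ell-m)\Lambda_{n,k}}.$$
These satisfy (2.3). With these weights, define
$$[g]_{p,j}=\sup_{|\tau|\le\tau_0}\big\|(e^{-Mt}g_{n,k}(\tau))_{n,k}\big\|_{p,j},$$
where each $g_k$ is required to be smooth in $\tau$ with values in $L^p_tH^j_m$. For a function $f$, the symbol $[f]_{p,j}$ refers to the family $f^\tau$. Property (N) holds in these norms, with constants depending on the parameters.

Let $c(\tau,m)$ be holomorphic in $|\tau|<\tau_1$ and bounded by $C_1$. We have $E_{n+i,k}\le N^{-i}e^{K(\ell+T)i}E_{n,k}$ on $\mathcal R$. By Cauchy's estimates, multiplication by $c$ therefore has norm at most
$$\sup_{|\tau|\le\tau_0}|c|+C_1\sum_{i\ge1}\Big(\frac{2e^{K(\ell+T)}}{\tau_1N}\Big)^i\tag{2.7}$$
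for $[\cdot]_{p,0}$. For fixed $K$, the series tends to $0$ as $N\to\infty$. The multipliers arising from (2.6) are also bounded for $[\cdot]_{p,1}$ when $N$ is large, because $\Lambda_{n+i,k}\le(1+i)\Lambda_{n,k}$.

Let $\Sigma=\{t\ge t_*-\varepsilon,\ m\ge-t_*\}$. Among the functions that vanish outside $\Sigma$, consider the Banach spaces
$$\mathcal F=\{f:[f]_{2,0}<\infty\},\qquad \mathcal W=\{\omega:[\omega]_{2,2}<\infty,\ \omega=\partial_m\omega=0\text{ on }m=-t\}.$$
Their elements are extended by zero to earlier times.

**Proposition 2.3.** *One can choose $\tau_0,K,M,N$ so that $\mathcal L:\mathcal W\to\mathcal F$ is an isomorphism and*
$$[\omega]_{\infty,1}+[J\nabla\omega]_{\infty,1}\le C[\omega]_{2,2}\qquad(\omega\in\mathcal W).\tag{2.8}$$

*Proof. Step 1: an ordinary differential equation.* Let $A(\partial_m,ik)g=f$ on a bounded interval, with $g=g'=0$ at its left end. If $\Lambda\ge\beta'|k|$ and $\Lambda>0$, then
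$$\sum_{i=0}^2\Lambda^{2-i}\|e^{-\Lambda m}\partial_m^ig\|_{L^2}\le C_0\|e^{-\Lambda m}f\|_{L^2},\tag{2.9}$$
where $C_0$ depends only on $A$ and $\beta'$.

To see this, extend $f$ by zero and continue $g$ as a solution. It vanishes to the left. By (2.2), it grows to the right at most like a polynomial times $e^{|k|m}$. So $e^{-\Lambda m}g\in H^2(\mathbb R)$. The matrix $A(\Lambda+i\sigma,ik)$ is homogeneous of degree two in $(\Lambda,\sigma,k)$. By (2.2), it is invertible on the closed cone $\{\Lambda\ge\beta'|k|\}$ minus the origin. Its inverse is thus bounded by $C(\Lambda^2+\sigma^2)^{-1}$, and Plancherel's theorem gives (2.9).

*Step 2: inversion of $A$.* Given $f\in\mathcal F$, solve $A(\partial_m,ik)\omega_k=f_k$ for each $t$ and $k$, with zero Cauchy data at $m=-t$. The solution vanishes outside $\Sigma$. Let $A_\tau$ be the transform of $A$ under (2.6). Then $A_\tau\omega_k^\tau=f_k^\tau$, again with zero Cauchy data at $m=-t$. In particular, $\omega_k^\tau$ is smooth in $\tau$.

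Differentiate the equation
$$A\omega_k^\tau=f_k^\tau+(A-A_\tau)\omega_k^\tau$$
$n$ times in $\tau$, apply (2.9) with $\Lambda=\Lambda_{n,k}$, and sum the weighted estimates over $n\le n_0$. The coefficients of $A-A_\tau$ are $O(|\tau|)$, and multiplication by them does not involve derivatives of order higher than $n_0$. By (2.7), the last term is absorbed if $\tau_0$ is small and $N$ is large in terms of $K$. Letting $n_0\to\infty$ and summing over $k$, we get $[\omega]_{2,2}\le2C_0[f]_{2,0}$. So $A:\mathcal W\to\mathcal F$ is an isomorphism whose inverse has norm at most $2C_0$.

*Step 3: the other terms are small.* Take $N$ so large that the series in (2.7) is at most $1$. The constants $C$ in this step are then independent of $K,M,N$. Since $h(t)=1$ on $\mathcal R$, we have, in the sense of distributions,
$$(\partial_t\omega)^\tau=\partial_\tau\omega^\tau+h(-m)(\partial_m\omega)^\tau.\tag{2.10}$$
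The family $\partial_\tau\omega^\tau$ has coefficients $(n+1)\omega_{n+1,k}$, and
$$(n+1)E_{n,k}\le(n+1)(n+N+1)E_{n+1,k}\le K^{-2}\Lambda_{n+1,k}^2E_{n+1,k}.$$
Together with $\Lambda_{n,k}\ge\max(K,|k|)$, this gives
$$[\partial_t\omega]_{2,0}+[\nabla\omega]_{2,0}\le CK^{-1}[\omega]_{2,2}.$$
As $\nabla\omega$ vanishes on the inlet, $(\nabla J\nabla\omega)^\tau=J(\nabla^2\omega)^\tau$. The only time-dependent weight is $e^{-Mt}$, so
$$[\nabla J\nabla\omega]_{2,0}\le CM^{-1}[\omega]_{2,2}.$$
All these functions vanish outside $\Sigma$. Hence $\mathcal L+A:\mathcal W\to\mathcal F$ has norm at most $C(K^{-1}+M^{-1})$. We choose $\tau_0$ small, then $K$ and $M$ large, and finally $N$ large. A Neumann series then inverts $\mathcal L$.

*Step 4: proof of (2.8).* Apply (2.4) to $E_{n,k}\omega_{n,k}$, extended by zero to $m<-t$, and use the bound on $[\partial_t\omega]_{2,0}$. This estimates $[\omega]_{\infty,1}$. The estimate of $J\nabla\omega$ is the Cauchy–Schwarz inequality in time. ∎

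### 2.5. Proof of the local results

We prove Theorems 1.2(i) and 1.4(i), and the corresponding parts of Theorem 1.5.

*Step 1: cutting off the free flow.* Let $w$ be given by Proposition 2.2. Choose $\chi(t)$ equal to $1$ for $t\le t_*-\varepsilon$ and to $0$ for $t\ge t_*$, with $|\chi^{(n)}|\le C^{n+1}n!^{3/2}$. We have $(\chi w)^\tau=\chi(t+\tau h(t))w^\tau$. Cauchy's estimates, (2.6) and the bound on $J$ give, in the norms of Section 2.3 and for $|\tau|\le\tau_0$,
$$\frac1{n!}\|\partial_\tau^n(\chi w)^\tau\|_{\mathcal X}+\frac1{n!}\|\partial_\tau^nz[\chi w]^\tau\|_{\infty,1}\le C^{n+1}n!^{1/2}\delta .$$
Particles with $m\le-t_*$ enter when $\chi$ is already zero. So $\chi w$ and $z[\chi w]$ vanish for $m\le-t_*$, and their transforms vanish for $m\le-t_*-\varepsilon$. On the rest of $\mathcal R$, (2.5) gives $E_{n,k}\le C^{n+1}E_k/n!$. Also $\Lambda_{n,k}\le C(n+1)\Lambda_k$. Summing over $n$, we obtain
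$$[\chi w]_{2,2}+[\partial_t(\chi w)]_{2,0}+\big[z[\chi w]\big]_{\infty,1}\le C\delta.\tag{2.11}$$
Now $\mathcal E(\chi w)$ vanishes for $m\le-t_*$, and it equals $\mathcal E(w)=0$ for $t\le t_*-\varepsilon$. By (2.11) and (N), it belongs to $\mathcal F$ and has norm at most $C\delta$.

*Step 2: correction.* For $\omega\in\mathcal W$, the equation $\mathcal E(\chi w+\omega)=0$ reads
$$\omega=\mathcal L^{-1}\big(\mathcal N[\chi w+\omega]-\mathcal N[\chi w]-\mathcal E(\chi w)\big).$$
The argument of $\mathcal L^{-1}$ vanishes outside $\Sigma$, since $\omega$ and $J\nabla\omega$ do. By (N), (2.8) and (2.11), the right side has Lipschitz constant $O(\delta)$ on a ball of radius $C'\delta$. For a suitable $C'$ and small $\delta$, it is a contraction of that ball. Its fixed point is real.

Put $\tilde w=w$ for $t\le t_*-\varepsilon$ and $\tilde w=\chi w+\omega$ on $\mathcal R$. The two definitions agree on the overlap. The function $\tilde w$ solves (2.1), has the right initial value and vanishes on the inlet. Moreover,
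$$\tilde w=0\quad\text{and}\quad z[\tilde w]=0\qquad\text{for }m\le-t_*.\tag{2.12}$$

*Step 3: return to Eulerian variables.* A sum over $k$ controls both the $L^2$ and the $L^\infty$ norm in $y'$. Thus
$$\|z[\tilde w]\|_{L^\infty(H^1\cap L^\infty)}+\|\nabla\tilde w\|_{L^2(H^1\cap L^\infty)}+\|\partial_t\tilde w\|_{L^2L^2}\le C\delta .$$
In particular, $X(t,\cdot)$ differs from a translation by $O(\delta)$ in $W^{1,\infty}$, so it is bi-Lipschitz. It sends $\{m=-t\}$ onto $\{x_1=0\}$. For $t\ge t_*-\varepsilon$ we have $X_1\ge L+2\varepsilon-C\delta>L$ on $\{m=\ell\}$. Its image therefore contains $\Omega$ for all $t\in[0,T]$.

Let $U$ be the restriction to $\Omega$ of the Eulerian solution, and take its outlet traces as controls. The chain rule gives $\|U-\bar U\|_T\le C\delta$. This also ensures that $\rho$, $\theta$ and $q\cdot e_1$ stay positive. By (2.12), the particles with $-T<m<-t_*$ are in the state $\bar U$ and are located at $x_1=m+T$ at time $T$. They fill $\Omega$, so $U(T)=\bar U$. ∎

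### 2.6. Proof of Theorem 1.3

With $m=x-t$, $u=w$ and $\rho=r-\bar\rho J\partial_mw$, system (1.4) takes the form (2.1) with $\mathcal N=0$. The construction above then applies to $\mathcal H_0$ data of any size.

Let $\mathbf A$ be the generator of (1.4) on $(L^2(\mathbb R_+))^2$, with domain $H_0^1\times(H^2\cap H_0^1)$. It is dissipative for the energy $b\|\rho\|^2+\bar\rho\|u\|^2$. It is maximal, since for a large spectral parameter the resolvent equation is solved by iterating between its two components.

Extend the initial state $U_0$ by zero and put $V_0=(1-\mathbf A)^{-1}U_0$. Let $V$ be the solution constructed above from $V_0$ for a time $T'\in(L,T)$, restricted to $(0,L)$ and continued by zero after $T'$. Set $U=V-V_t$, with the Eulerian time derivative.

Before the cut-off starts, $U=e^{t\mathbf A}U_0$, and its velocity lies in $L^2H^1$ by the energy estimate. On $\mathcal R$, the Eulerian time derivative is $\partial_t-\partial_m$. Identity (2.10), applied to $\tilde w$ at $\tau=0$, shows that the velocity of $U$ lies in $L^2H^1$ there too. So its trace $q$ at $x=L$ belongs to $L^2(0,T)$. Passing to the limit in time difference quotients of $V$, we see that $U$ is the solution by transposition of (1.4) with data $U_0$ and $q$. It vanishes for $t>T'$. ∎

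## 3. Controllability of large initial states (barotropic)

We prove Theorem 1.2(iii). We keep $q=\bar u$ until the state is small. The identities we use are classical for viscous gases in one dimension; see [9, 10].

**Lemma 3.1.** *For data as in Theorem 1.2(iii), a trajectory with $q=\bar u$ exists on a time interval whose length depends only on $\|U_0\|_{H^1}$ and $\min\rho_0$.*

The proof is in Appendix A.2. In this section all variables are Eulerian. We write
$$w=u-\bar u,\qquad D=\partial_t+u\partial_x,\qquad P=p(\rho)-p(\bar\rho),\qquad\sigma=\nu w_x-P.$$
The norm $\|\cdot\|$ is that of $L^2(0,L)$, and $\langle\cdot\rangle$ is the mean over $(0,L)$. Time integrals run over the interval of existence. Constants may depend on $\|U_0\|_{H^1}$ and $\min\rho_0$, but not on that interval.

*Step 1: energy.* Let $H(\rho)=\rho\int_{\bar\rho}^\rho(p(s)-p(\bar\rho))s^{-2}ds\ge0$. Then
$$\frac d{dt}\int_0^L\big(\tfrac12\rho w^2+H(\rho)\big)dx+\nu\|w_x\|^2+\bar uH(\rho(t,L))=0.$$
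Since $\rho+p\le C(1+H)$, the means of $\rho$, $p$ and $\rho w^2$ are bounded. Also $\int\|w\|_{L^\infty}^2dt\le C$. A particle that stays in $(0,L)$ for a time $t_0$ therefore satisfies $\bar ut_0\le L+C\sqrt{t_0}$. So residence times are uniformly bounded.

*Step 2: density.* Let $\Phi$ be the primitive of $\rho w$ in $x$ with mean zero. It is bounded. Integrating $(\rho w)_t+(\rho uw-\sigma)_x=0$ in $x$ and using $D\log\rho=-w_x$, we get
$$D(\nu\log\rho+\Phi)=\langle\rho uw+p\rangle-p.$$
The mean on the right is bounded, and so is the residence time. Integration along particle paths gives first $\rho\le C$ and then $\rho\ge c$.

Let $\phi=\log(\rho/\bar\rho)$. Along each path, $\int\phi^2dt\le C\phi_{\rm in}^2+C\int w_x^2dt$, where the starting value $\phi_{\rm in}$ is zero for particles that enter through the inlet. Integrating with respect to mass gives $\int\|\rho-\bar\rho\|^2dt\le C$. Together with Step 1, this yields
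$$\int\big(\|\sigma\|^2+\|w_x\|^2+|P(t,L)|^2\big)dt\le C.\tag{3.1}$$

*Step 3: derivatives.* We have $w_t=\sigma_x/\rho-uw_x$ and $P_t=-uP_x-\rho p'w_x$. Since $w$ vanishes at both ends and $P(t,0)=0$,
$$\frac12\frac d{dt}\|\sigma\|^2+\nu\int_0^L\frac{\sigma_x^2}\rho=\int_0^Lu\sigma\sigma_x+\bar u(P\sigma)(t,L)+\int_0^L(\rho p'-P)w_x\sigma .$$
The right side is at most
$$\frac\nu2\int_0^L\frac{\sigma_x^2}\rho+C\big(\|w_x\|^2\|\sigma\|^2+\|\sigma\|^2+\|w_x\|^2+|P(t,L)|^2\big).$$
By (3.1) and Gronwall's lemma, $\sigma$ is bounded in $L^\infty L^2\cap L^2H^1$.

The operator $\rho^{-1}\partial_x$ commutes with $D$. So $g=\rho_x/\rho^2$ solves $\nu Dg+\rho p'g=-\sigma_x/\rho$, with $g(t,0)=-\sigma(t,0)/(\nu\bar\rho\bar u)$. Multiplying by $\rho g$ gives
$$\frac d{dt}\int_0^L\rho g^2+c\|g\|^2\le C\|\sigma\|_{H^1}^2 .$$

*Step 4: conclusion.* We have proved that $\rho\ge c$ and
$$\sup_t\|U-\bar U\|_{H^1}^2+\int\|U-\bar U\|_{H^1}^2dt\le C.$$
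By Lemma 3.1 the solution extends to all times. At some time $t\le1+C\delta_0^{-2}$ it is within $\delta_0$ of $\bar U$ in $\mathcal H_0$. From there we apply Theorem 1.2(i). ∎

## 4. Lack of controllability at small time

### 4.1. Dimension one

We prove Theorem 1.2(ii) for both kinds of fluid. Suppose that a trajectory reaches $\bar U$ at a time $T<L/\bar u$.

Consider the particle that starts at $x=0$. The mass behind it at time $t$ is $\bar\rho\bar ut$. If it reached the outlet by time $T$, the final mass would be at most $\bar\rho\bar uT<\bar\rho L$, which is false. So all particles starting in some interval $[0,x_*]$ remain in the channel.

The function $G=u+\nu\rho_x/\rho^2$ satisfies, along almost every particle path,
$$DG=-\frac{\rho p_\rho}{\nu}(G-u)-\frac{p_\theta\theta_x}\rho .$$
The coefficient and the source lie in $L^2(0,T;L^\infty)$, and $G(T)=\bar u$. Solving backwards shows that $\rho_0'$ is bounded on $(0,x_*)$. Therefore the states $(\bar\rho+\delta x^{3/4},\bar u,\bar\theta)$, $\delta>0$, cannot be joined to $\bar U$. ∎

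### 4.2. Higher dimensions: proof of Theorem 1.4(ii)

Rescale so that $\bar\rho=\bar u=1$, and put $b=p'(1)$. Suppose that the system is locally controllable in $H_0^j$ at time $T$. We may assume $T\ge L$, and we show that $T\ge5L/3$. The notation of this subsection is independent of Section 2.

*Step 1: linearization.* Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge0$, and a large integer $k$. Apply (1.3) to $U_0=\bar U+\delta(2\varphi(kx_1)\cos kx_2,0)$. Divide the perturbation by $\delta$, take a weak limit as $\delta\to0$, and extract the coefficient of $e^{ikx_2}$. With $x=x_1$ and $D=\partial_t+\partial_x$, we obtain
$$D\rho+\partial_xu_1+iku_2=0,\qquad Du_1=F_x-ikG,\qquad Du_2=ikF+G_x,$$
where
$$F=\nu(\partial_xu_1+iku_2)-b\rho,\qquad G=\mu(\partial_xu_2-iku_1).$$
The functions $\rho,u_1,u_2$ vanish at $x=0$ and at $t=T$, and they start from $(\varphi(kx),0,0)$. The boundary traces of $\rho,u,F,G$ are $O(k^C)$ in $L^2(0,T)$.

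*Step 2: two identities.* Let $|s|,|\zeta|=O(k)$. Write $\tilde f=\int_0^T\!\int_0^Le^{-st-\zeta x}f\,dx\,dt$ and $\hat f=\int_0^Te^{-st}f(t,0)\,dt$. Put
$$Q=\zeta^2-k^2,\qquad \Pi(\zeta)=(\nu Q-s-\zeta)\int_0^Le^{-\zeta x}\varphi(kx)\,dx.$$
Transform the equations, take the curl and the divergence of the momentum equation, and eliminate the divergence of $u$ by the continuity equation. This gives
$$\begin{aligned}V(\zeta)&:=\zeta\hat G-ik\hat F\equiv\big(Q-(s+\zeta)/\mu\big)\tilde G,\\ E(\zeta)&:=\zeta\hat F+ik\hat G-\Pi(\zeta)\equiv\big((s+\zeta)^2-(\nu(s+\zeta)+b)Q\big)\tilde\rho .\end{aligned}\tag{4.1}$$
Here $\equiv$ means equality up to terms coming from $x=L$, which have size
$$O\big(k^Ce^{-L\operatorname{Re}\zeta+T(\operatorname{Re}s)_-}\big).\tag{4.2}$$

*Step 3: the characteristic roots.* Fix $0<\epsilon<1$ and $\Gamma>2$. Let $z_0=-b/\nu$ and
$$\mathcal D=\{\xi\in\mathbb C:\ \operatorname{Re}\xi>\sqrt k,\ |\xi|<\Gamma k,\ |\xi-k|>k^{\epsilon-2}\}.$$
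On $\overline{\mathcal D}$ define
$$z=z_0+\frac{z_0^2}{\nu(\xi^2-k^2)},\qquad\zeta_h=\xi\Big(1+\frac{z+z_0}{\nu\xi^2}\Big)^{1/2},\qquad s=z-\zeta_h.$$
We have $z=O(k^{1-\epsilon})$, and $z=O(1)$ where $|\xi-k|\ge1$. So these functions are holomorphic and $\zeta_h=\xi+o(1)$ uniformly as $k\to\infty$.

Since $\zeta_h^2-k^2=z^2/(\nu z+b)$, the cubic polynomial multiplying $\tilde\rho$ in (4.1) vanishes at $\zeta_h$. Its other roots solve
$$\nu(\zeta^2-k^2)=2z+\zeta-\zeta_h-\nu(z-z_0)(\zeta+\zeta_h).\tag{4.3}$$
On the disc $|\zeta-k|\le k/2$ the right side is $O(k^{2-\epsilon})$. By Rouché's theorem, (4.3) has exactly one root $\zeta_p$ there. Likewise, $\mu(\zeta^2-k^2)=s+\zeta$ has exactly one root $\zeta_v$ there. Both are holomorphic in $\xi$ and equal to $k+o(k)$. By (4.1), each of $E(\zeta_h)$, $E(\zeta_p)$ and $V(\zeta_v)$ satisfies the bound (4.2).

Let $\Delta(\zeta)=\zeta\zeta_v-k^2$. Then $\zeta_v(E(\zeta)+\Pi(\zeta))=\Delta(\zeta)\hat F+ikV(\zeta_v)$. Eliminating $\hat F$ between $\zeta_h$ and $\zeta_p$ gives two expressions for one holomorphic function of $\xi$:
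$$\begin{aligned}H&:=\Delta(\zeta_p)\big(E(\zeta_h)+\Pi(\zeta_h)\big)-\Delta(\zeta_h)\Pi(\zeta_p)\\&\ =\Delta(\zeta_h)E(\zeta_p)+ik(\zeta_p-\zeta_h)V(\zeta_v).\end{aligned}$$
Note that $(\operatorname{Re}s)_-\le\operatorname{Re}\xi+o(k)$, and that $\Delta$ and $\Pi$ are polynomially bounded at these roots. The two expressions give, respectively,
$$|H|\le e^{(T-L)\operatorname{Re}\xi+o(k)}\ \text{ on }\overline{\mathcal D},\qquad |H|\le e^{-Lk+o(k)}\ \text{ where }\operatorname{Re}\xi=\sqrt k.\tag{4.4}$$

*Step 4: a point where $H$ is not small.* Let $\xi=k+\sigma$, with $\sigma$ in a compact subset of $\mathbb C\setminus\{0\}$. Then
$$\zeta_h=k+\sigma+O(k^{-1}),\qquad \nu(z-z_0)=\frac{z_0^2}{2k\sigma}+O(k^{-2}).$$
The equations for $\zeta_p$ and $\zeta_v$ show that both equal $k+O(k^{-1})$ and that, uniformly in $\sigma$,
$$\nu(\zeta_p^2-k^2)\to-\frac{(\sigma-z_0)^2}\sigma,\qquad\mu(\zeta_v^2-k^2)\to z_0-\sigma .$$
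Since $2\Delta(\zeta_p)=(\zeta_p^2-k^2)+(\zeta_v^2-k^2)-(\zeta_p-\zeta_v)^2$, it follows that
$$2\Delta(\zeta_p)\to-\frac{(\sigma-z_0)\big((\mu+\nu)\sigma-\mu z_0\big)}{\mu\nu\sigma}.$$
The limit has a simple zero at $\sigma_*=\mu z_0/(\mu+\nu)$, which differs from $0$ and $z_0$. By Hurwitz's theorem, $\Delta(\zeta_p)$ vanishes at a point $\xi_*=k+\sigma_*+o(1)$. At this point
$$\frac{\Delta(\zeta_h)}k\to\sigma_*,\qquad k\,\Pi(\zeta_p)\to\frac{z_0(\sigma_*-z_0)}{\sigma_*}\int_0^1e^{-x}\varphi\,dx\ne0 .$$
Hence $|H(\xi_*)|\ge c$.

*Step 5: the maximum principle.* Let $\omega_\Gamma$ be the harmonic measure of the circular arc in the half-disc $\{|\xi|<\Gamma,\ \operatorname{Re}\xi>0\}$. The function
$$\varpi(\xi)=1-\frac{\log|(\xi+k)/(\xi-k)|}{(3-\epsilon)\log k}-\omega_\Gamma(\xi/k)$$
is harmonic in $\mathcal D$. It is at most $1$ on the straight side, and at most $0$ on the arc and on the small circle. By (4.4), the subharmonic function
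$$\log|H|-(T-L)\operatorname{Re}\xi+Lk\,\varpi$$
is at most $o(k)$ on $\partial\mathcal D$, and hence at $\xi_*$. Dividing by $k$ and letting $k\to\infty$, we get
$$T-L\ge L\Big(1-\frac1{3-\epsilon}-\omega_\Gamma(1)\Big).$$
Finally let $\epsilon\to0$ and $\Gamma\to\infty$. This gives $T\ge5L/3$. ∎

## 5. Further comments and conclusions

### 5.1. Ducts with slip walls

The construction of Section 2 commutes with the reflections $x_j\mapsto-x_j$, $j\ge2$. So the local positive results also hold in $(0,L)\times(0,\pi)^{d-1}$ with free-slip, thermally insulated side walls, for data whose reflected extension is small in $\mathcal H_\alpha$.

### 5.2. The minimal time

For barotropic fluids with Sobolev data and $d\ge2$, the minimal time lies between $5L/(3\bar u)$ and $2L/\bar u$. We have not determined its value. The lower bound uses the linear estimate in (1.3), so it does not exclude faster steering by large controls. We also leave open the critical time $T=L/\bar u$ for $d=1$.

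### 5.3. Fewer controls

Theorem 1.5 uses both the velocity and the temperature at the outlet. Whether one of them suffices, as asked in [11, Section 4.4] for the one-dimensional linearized system, is not decided here.

## Appendix A. Proof of the well-posedness results

### A.1. Proof of Lemma 2.1

*Step 1: a resolvent estimate.* Let $\beta_0\in\{0,\beta\}$, $\operatorname{Re}s\ge0$, $k\in\mathbb R^{d-1}$ and $(s,k)\ne0$. We claim that $\mathcal P=s-A(\partial_\xi+\beta_0|k|,ik)$ is an isomorphism from $H^2\cap H_0^1(\mathbb R_+)$ onto $L^2(\mathbb R_+)$, and that
$$\sum_{i=0}^2(|s|+|k|^2)^{1-i/2}\|\partial_\xi^ig\|\le C\|\mathcal Pg\|.\tag{A.1}$$

By (2.2), the characteristic exponents for $\beta_0=0$ satisfy $\zeta^2=|k|^2+s/c_j$. Hence $|\operatorname{Re}\zeta|>\beta|k|$. For $\beta_0=0$, invertibility follows from the Lax–Milgram theorem. In particular, each boundary value is attained by exactly one decaying solution of the homogeneous equation.

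Multiplication by $e^{-\beta|k|\xi}$ moves no exponent onto or across the imaginary axis. So the last statement also holds for $\beta_0=\beta$. We can then solve $\mathcal Pg=f$ on the whole line by the Fourier transform and correct the boundary value. This proves invertibility. Estimate (A.1) follows by scaling to the compact set $|s|+|k|^2=1$, on which $\mathcal P^{-1}$ depends continuously on $(s,k)$.

*Step 2: the equation $\partial_tw-Aw=f$ with $w(0)=0$.* Put $\xi=m+t$ and $g=e^{-Mt-\beta_0|k|m}w_k$. In the variables $(t,\xi)$,
$$\big(\partial_t+M+\partial_\xi-A(\partial_\xi+\beta_0|k|,ik)\big)g=e^{-Mt-\beta_0|k|m}f_k.$$
For large $M$, (A.1) absorbs the term $\partial_\xi g$. The Laplace transform and the Paley–Wiener theorem give a unique solution, together with the corresponding $L^2$ estimate.

The two values of $\beta_0$ give the same $w_k$, because $e^{-\beta|k|m}$ is bounded on $\mathcal Q$ for fixed $k$. Since $e^{\beta|k|m_-}=\max(1,e^{-\beta|k|m})$, we may add the two estimates. With the factor $e^{-Mt}$ included in the norms, we obtain
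$$\|\partial_tw\|_{2,0}+\|w\|_{2,2}+M^{1/2}\|w\|_{2,1}\le C\|f\|_{2,0},\tag{A.2}$$
where $C$ is independent of $M$. Applying (2.4) to $g$ also bounds $\|w\|_{\infty,1}$.

*Step 3: the remaining linear terms.* We have
$$\partial_mJf=J\partial_mf+\mathbf 1_{m<0}f(-m,m).$$
The weighted $L^2$ norm of the inlet trace of $f$, summed over $k$, is at most $C\|f\|_{2,1}$. This proves $\|Jf\|_{\infty,1}\le C\|f\|_{2,1}$. With the factor $e^{-Mt}$, integration in time also gives $\|Jf\|_{2,1}\le CM^{-1/2}\|f\|_{2,1}$. By (A.2), the term $B\nabla(J\nabla v,0,w)$ is absorbed for large $M$.

*Step 4: initial data.* Lift $w_{0,k}$ by $e^{t(\partial_\xi^2-|k|^2)}w_{0,k}$, with the Dirichlet condition at $\xi=0$. On $\mathcal Q$ we have $E_k\le e^{\alpha|k|+t|k|}\le Ce^{\alpha|k|+t|k|^2/2}$. The $H^1$ estimate for the heat equation shows that the lift has norm at most $C\|w_0\|_{\mathcal H_\alpha}$ in $\mathcal X$. ∎

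### A.2. Proof of Lemma 3.1

Let $w$ range over a ball of $L^2(0,t_1;H^2\cap H_0^1)\cap H^1(0,t_1;L^2)$, with $w(0)=u_0-\bar u$. Solve the continuity equation with velocity $u=\bar u+w$ by characteristics.

Along a path, $\log\rho$ changes by $O(t_1^{1/2})$. The function $g=\rho_x/\rho^2$ solves $Dg=-w_{xx}/\rho$. Its inflow value $-w_x(t,0)/(\bar\rho\bar u)$ is $O(t_1^{1/4})$ in $L^2(0,t_1)$. For small $t_1$, the density is therefore bounded above, below and in $L^\infty H^1$, by constants that do not depend on the radius of the ball.

Define $\tilde w$ by $\rho\tilde w_t-\nu\tilde w_{xx}=-\rho uw_x-p(\rho)_x$, with the same initial and boundary values as $w$. The right side is $O(t_1^{1/2})$ in $L^2L^2$. Multiplication by $\tilde w_t$ shows that $w\mapsto\tilde w$ preserves a large ball when $t_1$ is small. This ball is convex and compact in $L^2H^1$. The map is continuous there, by compactness and uniqueness for the two linear problems. Schauder's theorem gives the solution. ∎
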